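\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thma}{{\em Theorem~3 in~\cite{MA11}}}
\newcommand{\xe}{\mathrel{{\oplus}{=}}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\noindent{\LARGE Efficient Universal Approximation by Deep Belief Networks of Width $n$ and Fan-in Three}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Deep Belief Networks (DBN) with only $n$ units per layer can approximate every distribution on $\{0,1\}^n$, but the known constructions enumerate the states and use exponentially many fully connected layers. We show that DBN's of width $n$ are also efficient. A fixed architecture of width exactly $n$, with at most three inputs per unit, generates at polynomial depth every distribution whose successive conditional probabilities are computed by circuits of logarithmic depth. The construction covers autoregressive neural models of constant depth and polynomial size, mixtures of product distributions, and Gibbs samplers of wide Restricted Boltzmann Machines. With two inputs per unit, a constant error remains at every depth. We also prove that our architecture becomes a universal approximator at depth $\Theta(2^n)$, which is larger by a factor of order $n$ than the bound obtained by counting parameters.
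\end{abstract}

\section{Introduction}

The starting point of this paper is the construction of narrow universal approximators in \cite{SH08}, \cite{LB10} and \cite{MA11}. We show that such networks can take advantage of a short description of their target, and we determine how sparse they can be. We begin with the definitions.

A Restricted Boltzmann Machine (RBM) assigns to a pair of binary vectors the probability $q(v,h)\propto\exp(h^TWv+B\cdot v+C\cdot h)$. A DBN of {\em width} $n$ and {\em depth} $L$ draws a vector $h^L\in\{0,1\}^n$ from the visible marginal of an RBM with $n+n$ units. It then draws $h^{L-1},\ldots,h^0\in\{0,1\}^n$ in turn. Given $h^l$, the entries of $h^{l-1}$ are independent, and each equals $1$ with probability $\sigma(w\cdot h^l+c)$. Here $\sigma(s)=1/(1+e^{-s})$, and every unit has its own parameters $w,c$. The visible state is $v=h^0$. The {\em fan-in} is the largest number of directed connections entering a unit. An architecture {\em realizes} a distribution, or a Markov kernel, if it approximates it arbitrarily well as the weights vary and the depth stays fixed. It is a {\em universal approximator} if it realizes all distributions on $\{0,1\}^n$. Errors are measured by the total variation distance $\TV$.

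\cite{SH08} obtained a universal approximator of width $n+1$. \cite{LB10} removed the additional unit, and their depth was then roughly halved:

\begin{thma}
If $n=2^{b-1}+b$ for an integer $b\ge1$, then $\frac{2^n}{2(n-b)}$ fully connected hidden layers of width $n$ suffice for universal approximation.
\end{thma}

These proofs use {\em probability sharing}: a unit reads the whole preceding layer, recognizes one or two states, and moves part of their mass. The method was extended in \cite{M14} and \cite{MM22}; on exact representation see \cite{S26}. Since it works through a list of states, it does not benefit from the target being given by a small neural network. Efficient simulations are known when there is room for intermediate results, as in Boltzmann Machines with polynomially many hidden units \citep{RD26}, or in narrow networks whose units carry real numbers \citep{VYS22}.

A DBN of width $n$ has no such room. The same $n$ bits must hold the sample and carry out the computation. Moreover, the outputs of a bijective threshold layer are balanced threshold functions, and these commute with complementing all inputs. Hence a sequence of such layers cannot even add one bit to another modulo two. This leads to three questions. Which distributions can a DBN of width $n$ generate at polynomial depth? How many inputs does a unit need? Does the parameter count of \cite{MA11} predict the minimal depth of a sparse network?

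We address them with one architecture. In the $l$-th directed layer, cut the row of positions $1,\ldots,n$ after every position congruent to $l$ modulo $3$. Connect each unit only to the units of the preceding layer that lie in its own block. We call this a {\em brick DBN}. It has fan-in three. Our constructions do not use the top RBM, and our lower bounds allow it to be fully connected.

The main result, Theorem~\ref{main}, shows that a brick DBN can redraw one of its bits with a probability computed from all the others, at a cost governed by the complexity of that computation. Theorem~\ref{two} shows that fan-in two is insufficient. Finally, a brick layer has at most $4n$ parameters, so counting bounds the depth of a universal approximator from below only by order $2^n/n$. Theorem~\ref{depth} shows that the true order is $2^n$.

The constructions draw on bounded-width computation \citep{B89,BC92} and on computing with borrowed bits that are restored afterwards \citep{Ba95,Bu14}. Other borrowed tools are credited where they are used.

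\section{Results}

\subsection{Networks of Polynomial Depth}

We regard the directed layers as a program acting on $n$ bits. To {\em resample a bit $t$ with $f$} means to leave the other $n-1$ bits unchanged and to draw a new value of $t$, equal to $1$ with probability $f$, where $f$ is a function of those other bits. We say that $f$ has {\em type $(J,d)$} if it is a convex combination of $J$ Boolean functions, each computed by a circuit of depth at most $d$ with two-input gates. For example, this holds if $f$ has $J-1$ binary digits and each digit has such a circuit.

\begin{theorem}[Efficient approximation at width $n$]\label{main}
Let $n\ge4$. Resampling a bit with a function of type $(J,d)$ is realized by $O(nJ4^d)$ brick layers of width $n$. Consequently, if all conditional probabilities $p(v_i=1\mid v_1,\ldots,v_{i-1})$ have type $(J,d)$, then $p$ is realized by a brick DBN of width $n$ and depth $O(n^2J4^d)$.
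\end{theorem}

For the applications fix a constant $D$, and let $S\ge n\ge4$ and $0<\varepsilon<1$. A {\em shallow network of size $S$} is a deterministic real-valued feedforward network with at most $D$ layers and $S$ units. Its weights and offsets are bounded in absolute value by $S$, and its activation functions $\varphi$ are $S$-Lipschitz with $|\varphi(0)|\le S$. The exponents below depend only on $D$.

\begin{corollary}\label{models}
Each of the following distributions is approximated within $\varepsilon$ by a brick DBN of width $n$ and depth $(S/\varepsilon)^{O(1)}$:
\begin{enumerate}
\item an autoregressive model whose conditional probabilities are computed by shallow networks of size $S$, as in \cite{LM11};
\item a mixture of at most $S$ product distributions;
\item the outcome of at most $S$ sweeps of single-site Gibbs sampling, from a fixed state, for the visible distribution of an RBM with at most $S$ hidden units and parameters bounded by $S$.
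\end{enumerate}
\end{corollary}

Models with many latent variables need not have tractable conditional probabilities. For them, about twice the width suffices.

\begin{corollary}\label{latent}
Let $p$ be the distribution of the $n$ visible units of a fully directed sigmoid belief network with at most $D$ layers, at most $S$ units, and arbitrary weights. Then $p$ is approximated within $\varepsilon$ by the last $n$ visible units of a brick DBN of width $2n+2\lceil\log_2(1/\varepsilon)\rceil$ and depth $(S/\varepsilon)^{O(1)}$.
\end{corollary}

The idea of the proof is to sacrifice one bit $r$ as a reference. On the half $r=0$ of the cube, threshold units can then compute reversibly. The mirror image of this computation takes place on the other half, but no mass is shared there, and the computation is undone afterwards. We need two lemmas. We write $c\xe g$ for replacing the bit $c$ by $c\oplus g$, and $[\,\cdot\,]$ for the indicator of a condition.

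\begin{lemma}\label{gates}
One block realizes each of the following operations on its three bits $a,b,c$:
\begin{enumerate}
\item permuting and negating bits;
\item exchanging the states $000$ and $111$, while fixing the other six;
\item (sharing) if $a=b=0$, setting $c$ to $0$ with a prescribed probability $\lambda$.
\end{enumerate}
Operations 1 and 2 generate $c\xe a\oplus b$. With a fourth bit $r$, they generate maps that act on the half $r=0$ as $c\xe a$ and as $c\xe ab$.
\end{lemma}

\begin{proof}
Every threshold function is a limit of sigmoid units, which gives operation~1. For operation~2, replace $a$ by the majority of $a,1-b,1-c$, and treat $b$ and $c$ symmetrically. A bit changes exactly when $a=b=c$. (Reversible gates made of three majorities also occur in circuit design; see \citealp{Ma08}.) For operation~3, copy $a$ and $b$, and give the third unit the input $M(3c-3+a+b)+\sigma^{-1}(1-\lambda)$ with $M\to\infty$. The cases $\lambda=0,1$ are further limits.

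Conjugating operation~2 by the negation of $c$ exchanges $001$ and $110$. The two exchanges together complement all three bits exactly when $a=b$. If we then negate all three bits and swap $a$ with $b$, the result is $c\xe a\oplus b$. Taking $b=r$ gives $c\xe a$ on $r=0$. On that half, conjugating operation~2 by $a\xe c$ and $b\xe c$ exchanges $000$ and $001$. A further conjugation by the negations of $a$ and $b$ gives $c\xe ab$.
\end{proof}

Units that take part in no operation copy their bit. Operations on disjoint triples of consecutive positions can be carried out together in three layers. Using adjacent swaps, an operation on bits within a window of $j$ positions takes $O(j)$ layers.

A composition of operations 1 and 2 is a {\em reversible program}. It commutes with complementing all bits, so it is determined by its action on $r=0$. Let $g$ be a Boolean function of the bits other than $r$ and $t$. The {\em flip of $t$ by $g$} is the map that commutes with complementation and acts on $r=0$ as $t\xe g$. It changes no bit except $t$. Flipping by $g$ and then by $g'$ is the same as flipping by $g\oplus g'$.

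\begin{lemma}\label{flip}
Let $n\ge4$, let $r,t,u$ be distinct bits, and let $g$ be a function of the other $n-3$ bits with a circuit of depth $d$. The flip of $t$ by $g$ is a reversible program with $O(n4^d)$ layers.
\end{lemma}

\begin{proof}
We work on $r=0$ and use the recursion of \cite{BC92}. Choose a fourth bit $z$. Let $\psi$ be a function of the remaining $n-4$ bits with a circuit of depth $d$. We claim that for every ordering $a,b,c$ of $t,u,z$, the map $a\xe b\psi$ is a composition of $O(4^d)$ of the maps from Lemma~\ref{gates}.

This is clear if $\psi$ is a constant or a variable. A sum modulo two is obtained by concatenation. For a product $\psi_1\psi_2$, perform
\[
c\xe b\psi_1,\qquad a\xe c\psi_2,\qquad c\xe b\psi_1,\qquad a\xe c\psi_2 .
\]
This restores $c$ and adds $b\psi_1\psi_2$ to $a$. Every two-input gate is affine, or is a product up to negations of its inputs and its output. The lengths therefore satisfy $\ell_d\le4\ell_{d-1}+5$, which proves the claim.

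Now write $g=zg_1\oplus(1-z)g_0$. Perform $t\xe zg_1$, negate $z$, perform $t\xe zg_0$, and negate $z$ again. Each elementary map takes $O(n)$ layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
1. Let $g$ be a Boolean function of all bits other than $t$, with a circuit of depth $d$. We first realize the following {\em overwriting step}: with probability $\lambda$ replace $t$ by $g$, and otherwise keep it.

Choose two other bits $r,u$, and treat the four values of $(r,u)$ one after the other. After temporary negations, the value under consideration is $(0,0)$. Let $g'$ be the corresponding restriction of $g$. Flip $t$ by $g'$, apply sharing to $t$ under the condition $r=u=0$, and flip $t$ by $g'$ again. Where $r=u=0$, this sets $t$ to $g'$ with probability $\lambda$. Elsewhere sharing does nothing and the flips cancel. By Lemma~\ref{flip}, the whole step takes $O(n4^d)$ layers.

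2. Let $f=\sum_{j=1}^J\pi_jg_j$ be a convex combination with positive weights. For $j=1,\ldots,J$, overwrite $t$ by $g_j$ with probability $\pi_j/(\pi_1+\cdots+\pi_j)$. The first step always takes effect, and the last one to take effect is the $j$-th with probability $\pi_j$. Thus $t$ is resampled with $f$.

3. Resample $v_1,\ldots,v_n$ in this order with their conditional probabilities. The result has distribution $p$, whatever the initial state.
\end{proof}

For the corollaries we use three standard facts. Every Boolean function of $k$ bits has a circuit of depth $O(k)$. The sum of $S$ integers with $k$ bits has a circuit of depth $O(\log S+\log k)$ (for both see \citealp{W87}). Every threshold function of $S$ variables has integer weights with $O(S\log S)$ bits \citep{Mu71}, and hence a circuit of depth $O(\log S)$.

\begin{proof}[Proof of Corollary~\ref{models}]
In a shallow network, all values and the amplification of rounding errors are bounded by $S^{O(1)}$. Fixed-point numbers with $O(\log(S/\varepsilon))$ bits therefore give the output within $\varepsilon/(2S^2)$. Each activation, and each multiplication by a weight, is a function of one such number. Hence the rounded output, clipped to $[0,1)$, has type $(J,d)$ with $J,d=O(\log(S/\varepsilon))$. The errors of at most $S^2$ resampling steps add up to at most $\varepsilon/2$. This proves item~1.

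It also proves item~3, because a Gibbs step resamples $v_i$ with
\[
\sigma\Big(B_i+\sum_j\big(\log(1+e^{a_j+W_{ji}})-\log(1+e^{a_j})\big)\Big),\qquad a_j=C_j+\sum_{k\ne i}W_{jk}v_k .
\]

For item~2, at the price of an error $\varepsilon/2$, assume that the mixture weights, the Bernoulli parameters $p_{c,i}$ and their complements are all at least $(\varepsilon/S)^{O(1)}$. Let $\ell_c$ be the logarithm of the joint probability of component $c$ and of $v_1,\ldots,v_{i-1}$. It is affine in $v$ with polynomially bounded coefficients, and
\[
p(v_i=1\mid v_1,\ldots,v_{i-1})=\sum_c\frac{p_{c,i}}{\sum_{c'}\exp(\ell_{c'}-\ell_c)} .
\]
The denominators are at least $1$, and capping the exponentials at $M\ge1$ changes the sum by at most $S/M$. With $M=(S/\varepsilon)^{O(1)}$ this is an instance of item~1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{latent}]
A unit is active when its input exceeds $\sigma^{-1}(\xi)$, where $\xi$ is uniform on $(0,1)$. Rounding each $\xi$ to $O(\log(S/\varepsilon))$ bits changes $p$ by at most $\varepsilon/4$. For each value of $\xi$ the unit is a threshold function. The new distribution $p'$ is therefore the law of $F(\omega)$, where $\omega$ is a uniform binary string and $F$ is a circuit of depth $O(\log(S/\varepsilon))$.

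We shorten $\omega$ by pairwise independence (on saving randomness in samplers, compare \citealp{DI06}). Put $k=n+2\lceil\log_2(1/\varepsilon)\rceil$. Let $H$ be a uniformly random affine map from $\mathbb{F}_2^k$ to the strings $\omega$, and let $q_H$ be the law of $F(H(z))$ for uniform $z$. The strings $H(z)$ are uniform and pairwise independent, so
\[
\E\,\TV(q_H,p')\le\frac12\sum_v\sqrt{2^{-k}p'(v)}\le\frac12\sqrt{2^{n-k}}\le\frac\varepsilon2 .
\]
Fix an $H$ satisfying this bound, and apply Theorem~\ref{main} to the law of $(z,F(H(z)))$. Its conditional probabilities have type $(2,O(\log(S/\varepsilon)))$.
\end{proof}

\subsection{Networks of Fan-in Two}

Every function with values in $[0,1]$ is a convex combination of Boolean functions. Theorem~\ref{main} therefore shows that fan-in three permits universal approximation. This is the smallest possible value.

\begin{theorem}[Two inputs do not suffice]\label{two}
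For every sufficiently large $n$ there is a distribution on $\{0,1\}^n$ at distance more than $1/200$ from the visible distribution of every DBN of width $n$ and fan-in at most two, whatever its depth and its connections.
\end{theorem}

We first bound the contribution of the top RBM, using the sets introduced by \cite{Y85}.

\begin{lemma}\label{top}
For $0<\delta<1$, the visible distributions of RBM's with $n+n$ units are covered by $2^{O(n^4/\delta^2)}$ closed balls of radius $\delta$.
\end{lemma}

\begin{proof}
For two joint distributions $q,q'$, the set $\{q>q'\}$ is the positivity set of a quadratic polynomial on $\{0,1\}^{2n}$. There are $2^{O(n^3)}$ such sets, since each is determined by a face of an arrangement of $4^n$ hyperplanes in dimension $O(n^2)$. By Hoeffding's inequality, each $q$ has a sample of size $O(n^3/\delta^2)$ whose frequencies agree with $q$ within $\delta/2$ on all these sets. Two distributions with the same sample are within distance $\delta$, and so are their marginals. It remains to count the samples.
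\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
1. Let $\Phi\colon\{0,1\}^n\to\{0,1\}^n$ consist of threshold functions of at most two variables, and suppose that any three outputs take all eight joint values. We claim that $\Phi$ only permutes and negates bits.

After negating outputs, each of them is a conjunction of one or two literals. No variable occurs with both signs, since any two outputs can equal $1$ together. If every literal of one output occurred in some other output, then at most two others could force it to equal $1$. Thus each output has a variable that occurs nowhere else. These $n$ variables exhaust the inputs, and the claim follows.

2. Let $p$ be uniform on one half of the $2^{n-1}$ vectors of even weight. For almost all choices of this half, every pattern on three positions has probability at least $0.12$. Two such distributions within distance $1/10$ have supports that differ in at most $2^{n-1}/10$ points. Hence a ball of radius $1/20$ contains at most $2^{0.47\cdot2^{n-1}}$ of the $2^{(1-o(1))2^{n-1}}$ choices. By Lemma~\ref{top} with $\delta=1/40$, we can choose $p$ so that, in addition, it is at distance more than $1/40$ from every top RBM.

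3. Put $\varepsilon=1/200$. Let $q_l$ be the law of $h^l$, let $o_l$ be the probability that $h^l$ has odd weight, and suppose that $\TV(q_0,p)\le\varepsilon$. Permuting and negating the units of a hidden layer gives a DBN of the same kind. We show that, after such changes,
\begin{equation}\label{drift}
\TV(q_{l+1},q_l)\le4(o_l-o_{l+1})\qquad\text{for }0\le l<L.
\end{equation}
Summing these inequalities gives $\TV(q_L,p)\le5\varepsilon=1/40$, a contradiction.

Assume \eqref{drift} for all smaller indices, so that $o_l\le\varepsilon$ and $\TV(q_l,p)\le5\varepsilon$. Given $h^{l+1}=h$, let $\Phi_i(h)$ be the more likely value of $h^l_i$, with ties resolved as $0$. Let $\lambda_i(h)\le1/2$ be the probability of deviating from it. The probabilities of at least one deviation, and of an odd number of deviations, are
\[
\nu=1-\prod_i(1-\lambda_i),\qquad \phi=\frac12\Big(1-\prod_i(1-2\lambda_i)\Big).
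\]
They satisfy $\nu/2\le\phi\le\min(\nu,1/2)$. Expectations will refer to $h\sim q_{l+1}$. Given $h$, odd weight has probability $\phi$ or $1-\phi$, so $\E\nu\le2o_l\le2\varepsilon$. The law of $\Phi(h)$ is therefore within $7\varepsilon<0.12$ of $p$. By item~1 we may assume that $\Phi$ is the identity. Then $\TV(q_{l+1},q_l)\le\E\nu$ and $o_{l+1}\le3\varepsilon$. Under $q_{l+1}$, every pattern on two positions has probability at least $0.24-7\varepsilon>1/5$.

Put $\Lambda=\sum_i\max_h\lambda_i(h)$. If $\Lambda=0$, then \eqref{drift} is trivial. Otherwise $\E\sum_i\lambda_i\ge\Lambda/5$, because each $\lambda_i$ depends on at most two bits. Since $\nu\ge1-\exp(-\sum_i\lambda_i)$ and $1-e^{-s}$ is concave on $[0,\Lambda]$,
\[
\E\nu\ge\frac{1-e^{-\Lambda}}5\ge\frac{\min(1,\Lambda)}8\ge\frac{\max_h\nu(h)}8 .
\]
Consequently
\[
o_l-o_{l+1}=\E\phi-2\E\big(\phi\,[h\text{ odd}]\big)\ge\Big(\frac12-48\varepsilon\Big)\E\nu\ge\frac14\E\nu,
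\]
which proves \eqref{drift}.
\end{proof}

\subsection{Universal Approximators of Minimal Depth}

\begin{theorem}[Minimal depth]\label{depth}
There are constants $c,C>0$ such that, for all large $n$, the least depth at which a brick DBN of width $n$ is a universal approximator lies between $c\,2^n$ and $C\,2^n$.
\end{theorem}

For the upper bound, we read the first $n+1$ binary digits of each conditional probability from tables, at a rate of order $n$ digits per layer. The remainders are then supplied by sharing, with a constant number of layers per state. The next two lemmas adapt unary iteration \citep{Bab18} and table lookup with borrowed bits \citep{LKS24} to brick layers.

\begin{lemma}\label{scan}
Let the bits $r,e_0,z_1,e_1,\ldots,z_m,e_m$ occupy consecutive positions. There is a reversible program on them, the {\em scan}, with $O(2^m)$ operations and with one marked moment, or {\em tick}, for each $\alpha\in\{0,1\}^m$, such that on $r=0$:
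\begin{enumerate}
\item The whole program is the identity.
\item At every tick, $r$ and $z$ are unchanged. For fixed $z$, the current vector $e$ is a linear function over $\mathbb{F}_2$ of the initial one.
\item If initially $e=(0,\ldots,0,1)$, then $e_0=[z=\alpha]$ at tick $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_0$ be a tick. Let $U_j$ perform, first for $\alpha_j=0$ and then for $\alpha_j=1$,
\[
e_{j-1}\xe e_j[z_j=\alpha_j],\qquad U_{j-1},\qquad e_{j-1}\xe e_j[z_j=\alpha_j].
\]
The three properties of $U_m$ follow by induction. There are $4\cdot2^{m-j}$ additions of level $j$. Each acts within distance $O(j)$ of $r$, and so takes $O(j)$ operations. The total is $O(2^m)$.
\end{proof}

In the next two proofs $m=\lfloor n/8\rfloor$, and $x$ denotes the $n-2$ bits other than $r$ and $t$. Any polynomial number of layers is $O(2^m)$. This includes rearranging the bits, and applying Lemma~\ref{flip} to a circuit of depth $O(\log n)$.

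\begin{lemma}\label{table}
Let $n$ be large, and let the Boolean function $g(x)$ take the value $1$ an even number of times. The flip of $t$ by $g$ is a reversible program with $O(2^n/n)$ layers.
\end{lemma}

\begin{proof}
We work on $r=0$. Let $w$ be the power of two in $(n/16,n/8]$.

1. Let $\psi_1,\ldots,\psi_w$ be Boolean functions of $m$ bits $z$. Next to the bits of the scan, on the side of $r$, place $w$ cells. Cell $i$ consists of three bits $s_i,s_{2w+1-i},a_i$. We call $e,s,a$ the work bits. Run the scan, and at its $k$-th tick perform the following round:
\begin{itemize}
\item add $e_0$ to $s_1$;
\item in every cell $i$ with $\gamma_{ik}=1$, perform $a_i\xe s_i\oplus s_{2w+1-i}$;
\item move the content of each $s_j$ to $s_{j+1}$, with indices modulo $2w$.
\end{itemize}
Append $w$ more rounds without the first step. The constants $\gamma_{ik}\in\{0,1\}$ are chosen below. The rotation is the composition of the reflections $j\mapsto2w+1-j$ and $j\mapsto2w+2-j$, each of which swaps bits in equal or adjacent cells. The second step needs no reference bit. Hence a round takes $O(1)$ layers, and the resulting program $Q$ takes $O(2^m)$. For fixed $z$ it is linear in the work bits.

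Start $Q$ with $e_m=1$ and all other work bits $0$. A single $1$ then enters the ring of bits $s_j$, in the round $k(z)$ belonging to tick $z$. The final $a_i$ is the sum modulo two of the $\gamma_{ik}$ over the rounds in which this $1$ is in cell $i$. The first such round is $k(z)+i-1$. Treating the vectors $z$ in decreasing order of $k(z)$, we can therefore choose the $\gamma_{ik}$ so that the final $a_i$ equals $\psi_i(z)$ for all $i$ and $z$.

2. Let $\log_2w$ further bits encode an index $\iota$, and let $u$ be one more bit. Altogether we use at most $5n/8+O(\log n)$ bits. Perform the following sequence twice:
\[
Q,\qquad u\xe a_\iota,\qquad Q^{-1},\qquad\text{negate }e_m .
\]
The second step is provided by Lemma~\ref{flip}, with $t$ as the omitted bit. By linearity, the contributions of the initial work bits cancel. Thus we obtain $u\xe\psi_\iota(z)$ in $O(2^m)$ layers, and all other bits are restored. In this way any function $\psi$ of $m'=m+\log_2w$ bits can be added to $u$.

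3. The polynomial of $g$ over $\mathbb{F}_2$ does not contain the monomial $x_1\cdots x_{n-2}$. Grouping the monomials by their first missing variable gives
\[
g=\bigoplus_{j=1}^{n-2}x_1\cdots x_{j-1}\,g_j(x_{j+1},\ldots,x_{n-2}).
\]
The last term is covered by Lemma~\ref{flip}. For $j<n-2$, fix all but the last $m'$ variables of $g_j$ in every possible way. This splits the $j$-th term into $\max(1,2^{n-2-j-m'})$ products $\chi\psi$. Here $\psi$ depends on at most $m'$ bits other than $x_j$, and $\chi$ is a conjunction of literals involving neither $x_j$ nor $x_{n-2}$. With $u=x_j$, performing twice the pair $u\xe\psi$, $t\xe u\chi$ adds $\chi\psi$ to $t$ and restores $u$. This takes $O(2^m)$ layers by item~2 and Lemma~\ref{flip}. The total is $O\big((2^{n-m'}+n)2^m\big)=O(2^n/n)$.
\end{proof}

\begin{lemma}\label{resample}
For $n\ge4$, resampling a bit with an arbitrary function $f$ is realized by $O(2^n)$ brick layers.
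\end{lemma}

\begin{proof}
Theorem~\ref{main} covers bounded $n$, so let $n$ be large.

1. A function $f_0$ with values in $[0,1]\cap2^{-n-1}\mathbb{Z}$ is a convex combination of $n+2$ Boolean functions. In the proof of Theorem~\ref{main}, every flip is by a function that does not depend on $u$, so Lemma~\ref{table} applies to it. We can therefore resample $t$ with $f_0$ in $O(2^n)$ layers.

We follow this by a correction on the half $r=0$ that leaves the other half unchanged. The other half is then corrected in the same way, with $r$ temporarily negated. Let $g(x)$ be the more likely value of $t$ under $f$. Let $y(x)$ be the current conditional probability that $t\ne g(x)$. Its desired value is $y^*(x)=\min(f,1-f)$.

2. Split $x$ into $m$ bits $z$ and the remaining bits, and choose $e_0,\ldots,e_m$ among the latter. Each value $A$ of the remaining bits defines a subcube $X_A$. On $X_A$ the bits $e$ are known, so they can serve as initialized work bits (compare \citealp{KG24}). The {\em scan for $A$} is the scan conjugated by the negations that make $e=(0,\ldots,0,1)$ on $X_A$. Let $x_A\notin X_A$ be the point with $z=0$ whose remaining bits differ from $A$ exactly in $e_m$. At this point $e_0=0$ at every tick of the scan for $A$, by linearity. Let $\eta\in\{0,1\}$ be the parity of the number of ones of $g$. Then $g_A=g\oplus\eta[x=x_A]$ has an even number of ones.

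For each $A$ make two passes. In the first, flip $t$ by $g_A\oplus[x\in X_A]$, run the scan for $A$, and flip back. At tick $\alpha$, if $r=0$ and $e_0=1$, set $t$ to $0$ with probability $\lambda_{\alpha,A}$; for this, $t$ is placed next to $r$. The second pass is the same, with the flip by $g_A$ and probabilities $\lambda'_{\alpha,A}$. We require
\[
(1-\lambda_{\alpha,A})(1-\lambda'_{\alpha,A})=1-\tau,\qquad\tau=2^{-n}.
\]
On $r=1$ nothing is shared, and both passes are the identity.

Go through the values $A$ along a Gray code, and merge consecutive flips. Each merged flip is by the indicator of a subcube $X_A$, possibly together with the indicator of an edge $\{x_A,x_{A'}\}$. Both are conjunctions omitting a variable, so Lemma~\ref{flip} applies. Only the very first and the very last flip need Lemma~\ref{table}. Each $A$ thus costs $O(2^m)$ layers, and the correction costs $O(2^n)$.

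3. At $x=(\alpha,A)$, the passes for $A$ act only at tick $\alpha$. The first moves mass to $t\ne g(x)$, and the second moves mass back. Omitting indices, their effect is
\[
y\mapsto(1-\lambda')\big(y+\lambda(1-y)\big)=(1-\tau)y+\mu(x),
\]
where $\mu(x)=\tau-\lambda'$ can be chosen freely in $[0,\tau]$. At $x\notin X_A$, both passes act at the same ticks, and both move mass to $t=g(x)$. The point $x_A$ is no exception, since there they never act. Hence $y(x)$ is multiplied by a power of $1-\tau$ that does not depend on the chosen probabilities.

There are $2^{n-2}$ pairs $(\alpha,A)$, and $(1-\tau)^{2^{n-2}}\ge3/4$. The whole correction therefore has the form
\[
y(x)\mapsto\beta(x)y(x)+\beta'(x)\mu(x),\qquad\beta(x),\beta'(x)\in[3/4,1],
\]
with $\beta,\beta'$ independent of $\mu$ and $f_0$. Choose $f_0$ so that the initial $y(x)$ is the largest multiple of $2^{-n-1}$ not exceeding $y^*(x)/\beta(x)\le2/3$. Then $0\le y^*-\beta y<2^{-n-1}\le\beta'\tau$, and a suitable $\mu$ gives exactly $y^*$.
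\end{proof}

The lower bound holds even if the blocks may be placed anywhere and may apply arbitrary stochastic matrices. A random operation on three bits contracts a constant fraction of all directions in the simplex. Either the last operations contract so much that they reach only a small volume, or most of them are so close to permutations that they carry little information.

\begin{lemma}\label{lower}
Fix a sequence of $T$ triples of positions. Suppose that every distribution on $\{0,1\}^n$, as a row vector, has the form $qG_1\cdots G_T$. Here $q$ is a limit of visible distributions of RBM's with $n+n$ units, and $G_i$ applies a stochastic $8\times8$ matrix $A_i$ to the $i$-th triple. Then $T=\Omega(n2^n)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Put $N=2^n$, $\rho=2^{-n/2}$, $K=\gamma n$ and $\delta=e^{-K}$, where $\gamma>0$ is a sufficiently small constant. Implied constants do not depend on $\gamma$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathcal B$ for the unit ball of $\ell_1$ in $\mathbb{R}^N$.

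1. Let $\kappa_i=-\log|\det A_i|\in[0,\infty]$. If $\kappa_i$ is finite, then
\begin{equation}\label{inverse}
A_i^{-1}=\Pi_i(I+E_i),\qquad\|E_i\|\le e^{O(\kappa_i)}-1,
\end{equation}
with a permutation matrix $\Pi_i$. Indeed, by Hadamard's inequality every row of $A_i$ has norm at least $e^{-\kappa_i}$, and hence an entry at least $e^{-2\kappa_i}$. Thus $A_i$ is within $O(\kappa_i)$ of a stochastic matrix with entries $0$ and $1$. If $\kappa_i$ is below a small constant, this matrix is nonsingular, so it is a permutation matrix and \eqref{inverse} follows. Otherwise \eqref{inverse} follows from the cofactor bound $\|A_i^{-1}\|=O(e^{\kappa_i})$.

2. Take $x$ in the box $[1/(2N),1/N]^N$, and write $x=s\,qG_1\cdots G_T$ with $s\le1$. Let $j\ge0$ be minimal such that $\kappa:=\sum_{i>j}\kappa_i\le K$. Put $R=(G_{j+1}\cdots G_T)^{-1}$, so that $|\det R|=e^{\kappa N/8}$. We claim that a list of $2^{O(T)+o(N)}$ matrices, independent of $x$, contains an $\hat R$ with
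\begin{equation}\label{sparse}
\|x\hat R-xR\|_1\le\delta,\qquad|\det\hat R|\ge e^{(\kappa-1)N/8}.
\end{equation}

We use random sampling in the manner of Maurey \citep{P81}. For each $i>j$ with $0<\kappa_i<\rho$, replace $E_i$ by $\xi_iE_i$. The $\xi_i$ are independent, equal to $\rho/\kappa_i$ with probability $\kappa_i/\rho$, and equal to $0$ otherwise. Call the new product $R'$. The expected number of its factors that are not permutations is at most $K/\rho$.

Each new factor has the old one as its mean, and its expected squared distance from it is $O(\rho\kappa_i)$. Every factor has expected squared norm at most $e^{O(\kappa_i)}$. Replacing the factors one at a time produces martingale differences, which are orthogonal. Therefore
\[
\E\|xR'-xR\|_1^2\le N\,\E\|xR'-xR\|^2\le N\|x\|^2e^{O(K)}\rho\le e^{O(K)}\rho .
\]
Moreover, $\log\det(I+E)=\tr E+O(\|E\|^2)$ for small $E$. Summing over the replaced factors gives
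\[
\frac8N\log\frac{|\det R'|}{|\det R|}=\sum_i(\xi_i-1)\tr E_i+O\Big(\sum_i(\xi_i^2+1)\kappa_i^2\Big).
\]
The expected absolute value of the right side is $O(\sqrt{\rho K}+\rho K)=o(1)$. By Markov's inequality, for small $\gamma$ there is an outcome in which this quantity is $o(1)$, the error $\|xR'-xR\|_1$ is at most $\delta/2$, and at most $4K/\rho$ factors are not permutations.

Round the entries of these exceptional factors to multiples of $2^{-n}$, and call the product $\hat R$. The norms of the factors have product $e^{O(K)}$, and the inverse of each factor has norm $O(1)$. Rounding therefore changes $xR'$ by at most $e^{O(K)}2^{-n}/\rho\le\delta/2$ in $\ell_1$, and changes $\frac8N\log|\det R'|$ by $o(1)$. This gives \eqref{sparse}. To specify $\hat R$, we need $O(T)$ bits for $j$, the permutations and the set of exceptional factors, and $O(nK/\rho)=o(N)$ bits for the rounded entries. The claim is proved.

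3. We show that $x\hat R$ lies in one of $2^{o(N)}(T+1)$ fixed sets, and that this set has volume at most
\begin{equation}\label{volume}
O(1)^Ne^{(\kappa-K)N/8}\vol\mathcal B .
\end{equation}
If $j=0$, then $xR=sq$. Apply Lemma~\ref{top} and round $s$ to a multiple of $\delta$. For small $\gamma$, this places $x\hat R$ in one of $2^{o(N)}$ translates of $O(\delta)\mathcal B$, and \eqref{volume} holds.

If $j\ge1$, then $xR\in\mathcal BG_j$ and $|\det A_j|<e^{\kappa-K}$. Round the entries of $A_j$ to multiples of $\delta$. There are $2^{O(n)}$ possible results $\hat A$. Take a singular value decomposition $\hat A=U\Sigma V$, put $A'=(\Sigma+\delta I)V$, and let $G'$ apply $A'$ to the $j$-th triple. Both $\hat A$ and $\delta I$ have the form $YA'$ with $\|Y\|\le1$. Such a $Y$, applied to a triple, increases $\ell_1$ norms by a factor of at most $\sqrt8$. Hence $x\hat R\in O(1)\,\mathcal BG'$. Since $|\det A'|\le|\det A_j|+O(\delta)=O(e^{\kappa-K})$, we obtain \eqref{volume} again.

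4. Dividing \eqref{volume} by $|\det\hat R|$, we find that the box is covered by $2^{O(T)+o(N)}$ sets, each of volume at most $O(1)^Ne^{-KN/8}\vol\mathcal B$. Since $\vol\mathcal B=2^N/N!$, the volume $(2N)^{-N}$ of the box is at least $(4e)^{-N}\vol\mathcal B$. Taking logarithms gives $O(T)\ge\gamma nN/8-O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{depth}]
For $i=1,\ldots,n$, apply Lemma~\ref{resample} to the first $\max(i,4)$ positions, and resample $v_i$ with its conditional probability given $v_1,\ldots,v_{i-1}$. This realizes any given distribution with $\sum_iO(2^i)=O(2^n)$ layers.

Conversely, a brick DBN of depth $L$ applies at most $nL$ stochastic matrices to fixed triples; a shorter block at the boundary is extended by the identity. If the DBN is a universal approximator, compactness gives the hypothesis of Lemma~\ref{lower}. Hence $nL=\Omega(n2^n)$.
\end{proof}

\section{Conclusion}

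A DBN needs neither additional units nor full connectivity in order to be efficient. At width exactly $n$ and fan-in three, polynomial depth suffices for shallow autoregressive models, mixtures of product distributions, and polynomially many Gibbs sweeps of a wide RBM. At width $2n+O(\log(1/\varepsilon))$ it suffices for all sigmoid belief networks of constant depth and polynomial size. At width $n$, fan-in two leaves a constant error however many layers are used.

The smallest universal brick DBN has $\Theta(2^n)$ layers and $\Theta(n2^n)$ parameters. This is the same order of parameters as in the fully connected construction of \cite{MA11}, and for the brick architecture the factor $n$ above the dimension of the simplex is unavoidable. The lower bound relies on blocks of bounded size and does not apply to fully connected layers.

Our results concern representation and do not provide a learning algorithm. We have not optimized the exponents in Corollaries~\ref{models} and~\ref{latent}, and we do not know whether the factor $2$ in the width of Corollary~\ref{latent} is necessary.

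\end{document}
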